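\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Rs}{\bar R^{*}}
\newcommand{\mt}{\widetilde m}

\begin{document}
\sloppy

\title{On the Number of Packets Needed for Order-Optimal Caching with
Coloring-Based Delivery and Zipf Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server holding $m$ files reaches $n$ users over a shared link. Each user has
a cache of $M$ files and draws its request independently from a Zipf law of
parameter $\alpha$. Ji, Tulino, Llorca and Caire proved that random caching with
coloring-based delivery is order optimal if the number $B$ of packets per file
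is first sent to infinity. We study how large $B$ has to be, allowing any
uncoded placement and any coloring. For $\alpha>1$ and $m\ge(nM)^{1/\alpha}$, let
$r=(nM)^{1/\alpha}/M$. We show that the least $B$ for which the expected rate is
within a factor $\kappa$ of the information theoretic optimum satisfies
$\ln B=\Theta\big((\ln r)^2/\ln(\kappa\ln r)\big)$. This holds when $r$ is
large, $\kappa$ lies between a large constant and a small power of $r$, and
$M\ge(\kappa\ln r)^{\alpha/(\alpha-1)}$. A decentralized scheme attains the
bound. If $M$ and $r$ are positive powers of $n$, order optimality within this
class of schemes therefore takes $n^{\Theta(\log n/\log\log n)}$ packets. For
$\alpha<1$, with $n\le m$ and with $m/M$ and $nM/m$ large, we determine $\ln B$
up to a factor polylogarithmic in $nM/m$.
\end{abstract}

\section{Introduction}

Memory at the user devices can relieve a broadcast link by much more than the
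cache hit ratio suggests. If the stored pieces of the files overlap suitably,
one coded transmission serves many users who want different files
\cite{man14,man15}. The price is \emph{packetization}: each file is cut into $B$
packets, and in the standard schemes $B$ is exponential in the number of users
served at once. Since a packet holds at least one bit, $B$ is a lower limit on
the file size at which the promised rate is available.

In \cite{ji14,ji17}, Ji \emph{et al.} treated $n$ users with caches of $M$ files
and independent Zipf requests from a library of $m$ files. Their Random
Least-Frequently-Used (Random LFU) scheme caches random packets of the $\mt$
most popular files and delivers by coloring a conflict graph. They proved it
order optimal for Zipf parameter $\alpha\ne1$. For $\alpha>1$ they found a
regime with no counterpart under uniform demands, in which
$\mt=(nM)^{1/\alpha}$ and the optimal rate has order $r=\mt/M$. Zhang, Lin and
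Wang \cite{zlw18} later obtained a constant gap for arbitrary popularities, and
Yu \emph{et al.} \cite{yma19} reduced the gap to $2.00884$ for uniform ones.
These results place no restriction on $B$.

In \cite{sjtld16}, Shanmugam \emph{et al.} began the finite-length analysis. For
worst-case demands and a class of independent random placements, they showed
that coloring-based delivery needs $B$ exponential in the coding gain.
Structured placements are usually described by the placement delivery arrays
(PDAs) of Yan \emph{et al.} \cite{yan17}. At a fixed cache fraction, Shangguan
\emph{et al.} \cite{szg18} constructed PDAs of constant rate with $B$
subexponential in $n$, and ruled out linear $B$. Shanmugam, Tulino and Dimakis
\cite{std17} used the graphs of \cite{ams12} to get rate $n^{\delta}$ with
$B=n$. See \cite{yang26,wang26} for recent constructions with linear $B$, and
\cite{jin16,chen18} for decentralized schemes with finite $B$. These works leave
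open how many packets order optimality requires.

We answer this question for the regime $\mt=(nM)^{1/\alpha}\le m$, among all
schemes with uncoded placement and coloring-based delivery. Let $B^*(\kappa)$ be
the least $B$ for which such a scheme is within a factor $\kappa$ of the optimum
over \emph{all} schemes. Theorem~\ref{thm:main} states that\footnote{Logarithms
are natural unless a base is shown. The constants in $O(\cdot)$ and
$\Theta(\cdot)$ depend only on $\alpha$ unless stated otherwise.}
\[
\ln B^*(\kappa)=\Theta\!\left(\frac{(\ln r)^2}{\ln(\kappa\ln r)}\right),
\]
provided that $r$ is large, $\kappa$ lies between a large constant and a small
power of $r$, and $M\ge(\kappa\ln r)^{\alpha/(\alpha-1)}$. The upper bound
strengthens the order-optimality theorem of \cite{ji14} in this regime: the same
order of rate is reached, still without coordination among users, with a
quasi-polynomial number of packets. The lower bound shows that the order of
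$\ln B$ cannot be improved within this class, even by centralized and
file-dependent placements. Theorem~\ref{thm:lib} gives companion bounds when the
whole library is worth caching, which is the relevant case for $\alpha<1$.

The closest earlier converse that allows structured placements is that of
\cite{yan17}: a regular PDA with exactly the coding gain of \cite{man14} needs
as many packets as the scheme of \cite{man14}. Our Theorem~\ref{thm:conv}
tolerates a multiplicative loss in rate, irregular placements and random
demands. We know of no earlier superpolynomial lower bound that holds for every
constant gap and every uncoded placement. All proofs are included, the longer
ones in the appendices.

\section{Network Model and Problem Formulation}

The server stores independent files $W_1,\dots,W_m$, each uniform on $F$ bits.
Each of the $n$ users fills a cache of $MF$ bits, $1\le M\le m$, before the
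requests are known. The requests are i.i.d., and file $f$ has probability $q_f$,
where $q_1\ge\dots\ge q_m$. The Zipf distribution has
$q_f=f^{-\alpha}/\sum_{i\le m}i^{-\alpha}$. The server broadcasts a codeword
whose length may depend on the demand vector, and the \emph{rate} is the
expected length divided by $F$. We write $\Rs$ for the infimum of the rates of
all schemes, with arbitrary cache functions and encoders, whose error
probability vanishes for every demand vector as $F\to\infty$.

In a \emph{$B$-packet scheme}, every file is divided into $B$ equal packets and
every user stores at most $MB$ packets. The placement is otherwise arbitrary.
Delivery follows \cite{ji14}. The \emph{conflict graph} has a vertex $(u,x)$ for
each user $u$ and each packet $x$ of its requested file that $u$ does not cache.
Distinct vertices $(u,x)$ and $(v,x')$ are adjacent unless $x=x'$, or $u$ caches
$x'$ and $v$ caches $x$. Given a proper coloring, the server sends for each
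color the XOR of the distinct packets of that color, and all users decode. The
rate is $\EE[\chi]/B$, where $\chi$ is the chromatic number. For a random
placement the expectation also covers the placement, so some realization of it
does at least as well.

\section{Achievable Scheme}

As in \cite{nm17,hkd14}, we divide the library into groups and serve each group
separately. This section treats a single group. A user is \emph{active} if it
requests a file of the group, and $k$ denotes the expected number of active
users.

\subsection{Caching Placement Scheme}

Each user draws a \emph{label} uniformly and independently, a device taken from
\cite{jin16,chen18}. The label determines a set of packet indices, and the user
stores the packets with those indices in \emph{every} file of the group. Random
LFU instead draws new indices for each file. We use two placements.

\emph{Coordinate placement.} This is essentially the array of \cite{yan17}. Fix
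integers $\nu\ge2$ and $J\ge1$. The indices are the vectors
$x\in\mathbb Z_\nu^J$. A label is a pair $(i,a)$ with $1\le i\le J$ and
$a\in\mathbb Z_\nu$, and the user stores $x$ if $x_i=a$. The cached fraction is
$1/\nu$.

\emph{Ball placement.} Fix reals $0<\gamma<1$ and $G\ge1$ and integers
$s,\Delta\ge1$. Put
\begin{gather*}
\ell=\lceil\ln(1/\gamma)+s/\Delta\rceil,\qquad L=256\Delta^2\ell,\\
b=\lceil eLG^{2/s}/s\rceil .
\end{gather*}
The indices are the binary $L\times b$ matrices $x$. The label of user $u$
consists of one position $p_i\in\{1,\dots,b\}$ and one bit $z_i$ for each row
$i$. It defines the pattern
\[
\pi_u(x)=(x_{i,p_i}\oplus z_i)_{i=1}^L\in\{0,1\}^L .
\]
Let $V(h)=\sum_{i\le h}\binom Li$, and let $w_0$ be the largest integer with
$V(w_0)\le\gamma2^L$. User $u$ stores $x$ if the Hamming weight $|\pi_u(x)|$ is
at most $w_0$. The cached fraction is at most $\gamma$.

Nearly disjoint sets of positions go back to the induced-matching construction
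of Fischer \emph{et al.} \cite{fischer02}. Distance thresholds appear in
\cite{ams12}, and users who test several coordinates appear in \cite{szg18}.
Here we require small overlaps only between users who meet in the same
transmission. This is why $B$ will depend on $G$ and $\gamma$ but not on $n$.

\subsection{Coded Multicast Delivery}

Both colorings change the index $x$ only at the requester's own positions, so as
to obtain an index $y$ that the requester caches. Some vertices are declared
\emph{spoiled}, and each of those gets a color of its own.

\emph{Coordinate placement.} A vertex $(u,x)$ is spoiled if another active user
has the same label $(i,a)$ as $u$. Otherwise its color is $(y,x_i-a)$, where $y$
is $x$ with entry $i$ replaced by $a$. For a fixed user the color determines
$x$. If two users share a color, their labels $(i,y_i)$ and $(i',y_{i'})$ are
distinct, so $i\ne i'$. Each of them then caches the other's packet, and the
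coloring is proper.

\emph{Ball placement.} Put $w=w_0+1-s$, which is positive by
Appendix~\ref{app:ach}, and $\rho=\lceil2^L/V(w)\rceil$. Fix an injection
\[
\varphi:\{0,1\}^L\to\{\omega\in\{0,1\}^L:|\omega|\le w\}\times\{1,\dots,\rho\}.
\]
For a vertex $(u,x)$, let $(\omega,h)=\varphi(\pi_u(x))$. Obtain $y$ from $x$ by
overwriting the $L$ positions of $u$ so that $\pi_u(y)=\omega$. The vertex is
spoiled if some other active user $v$ has $|\pi_v(y)|\le w$ and shares at least
$s$ positions with $u$. Otherwise its color is $(y,h)$.

For a fixed user the color determines $(\omega,h)$, hence $\pi_u(x)$, hence $x$.
Suppose that $(u,x)$ and a vertex of another user $v$ both have color $(y,h)$.
Then $|\pi_v(y)|\le w$, so $u$ and $v$ share at most $s-1$ positions. Therefore
$|\pi_v(x)|\le w+s-1=w_0$, and $v$ caches $x$. The same holds with the users
exchanged, so the coloring is proper.

\subsection{Achievable Expected Rate}

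\begin{lemma}\label{lem:coord}
The coordinate placement has $B=\nu^J$ and serves the group at rate at most
$\nu-1+k^2/(J\nu)$. If $n\le J\nu$ and distinct labels are assigned centrally,
the rate is at most $\nu-1$. \hfill$\square$
\end{lemma}

\begin{lemma}\label{lem:ball}
If $k\le G/\gamma$, the ball placement serves the group at rate at most
$3e^{2s/\Delta}/\gamma$. Its number of packets is a power of two with
\[
\log_2B\le2^{18}\Delta^4\ell^2G^{2/s}/s .
\]
\hfill$\square$
\end{lemma}

\section{Order Optimality}

\begin{defn}
For $\kappa\ge1$, let $B^*(\kappa)$ be the least $B$ for which some $B$-packet
scheme has rate at most $\kappa\Rs$. Put $B^*(\kappa)=\infty$ if there is none.
\hfill$\lozenge$
\end{defn}

Order optimality in the sense of \cite{ji14} corresponds to a gap $\kappa$ that
does not grow with $n,m,M$. We start with the case in which even the least
popular file is worth caching. No Zipf assumption is needed there.

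\begin{theorem}\label{thm:lib}
There are absolute constants $c,C,\kappa_0>0$ with the following property. For
any popularity distribution, put $r=m/M$, $\lambda=\ln r$, $G=nM/m$ and
$g=M\min\{1,nq_m\}$. If $\kappa_0\le\kappa\le\min\{r^c,cg\}$, then
\begin{align*}
\ln B^*(\kappa)&\ge c\lambda\min\Big\{\frac g\kappa,\frac\lambda{\ln\kappa}\Big\},\\
\ln B^*(\kappa)&\le C\lambda\min\Big\{\frac G\kappa,
 \frac\lambda{\ln\kappa}\Big(\frac{\ln G}{\ln\kappa}\Big)^3\Big\}.
\end{align*}
\hfill$\square$
\end{theorem}

For Zipf demands with $0\le\alpha<1$ we have $(1-\alpha)/m\le q_m\le1/m$. If
also $n\le m$, then $g=\Theta(G)$, and the two bounds differ by a factor
$O((\ln G/\ln\kappa)^3)$. They have the same order if in addition
$G/\kappa\le\lambda/\ln\kappa$. For $\alpha>1$ and $n=\omega(m^\alpha)$, the
theorem applies with $g=M$.

Our main result concerns $\alpha>1$ and a library that extends beyond the Random
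LFU threshold.

\begin{theorem}\label{thm:main}
Let the demands be Zipf with $\alpha>1$, and put $\beta=\alpha/(\alpha-1)$,
\[
\mt=(nM)^{1/\alpha},\qquad r=\mt/M,\qquad\lambda=\ln r .
\]
There are constants $c,C,\kappa_0,r_0>0$, depending only on $\alpha$, such that
the following holds. If $m\ge\mt$, $r\ge r_0$ and $1\le\kappa\le r^c$, then
$cr\le\Rs\le Cr$, and:
\begin{itemize}
\item[(a)] if $\kappa\ge\kappa_0$, then
$\ln B^*(\kappa)\le C\lambda^2/\ln(\kappa\lambda)$, by a scheme in which the
users fill their caches independently;
\item[(b)] if $M\ge(\kappa\lambda)^\beta$, then
$\ln B^*(\kappa)\ge c\lambda^2/\ln(\kappa\lambda)$. \hfill$\square$
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Consider Zipf demands with $\alpha>1$. Let $M=n^\theta$ for a fixed
$0<\theta<1/(\alpha-1)$, let $m\ge(nM)^{1/\alpha}$, and let $n\to\infty$. For
every fixed $\kappa\ge\kappa_0$,
\[
B^*(\kappa)=n^{\Theta(\ln n/\ln\ln n)} .
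\]
For every sufficiently large fixed $d$, the least ratio of rate to $\Rs$ among
$B$-packet schemes with $B\le n^d$ is $n^{\Theta(1/d)}$. The implied constants
depend only on $\alpha$ and $\theta$. \hfill$\square$
\end{corollary}

The lower bounds all come from one non-asymptotic converse.

\begin{theorem}\label{thm:conv}
For any popularity distribution, suppose that a $B$-packet scheme has rate at
most $R$, where $R\ge1$. Let $N$ and $j\ge1$ be integers with $48M\le N\le m$ and
\begin{equation}\label{eq:cond}
260\,jR\le N\min\{1,nq_N\}.
\end{equation}
Then
\begin{equation}\label{eq:conv}
\ln B\ge j\ln\frac N{16M}-\binom j2\ln\frac{520MR}N-\ln(65jR).
\end{equation}
\hfill$\square$
\end{theorem}

The proof samples $j$ users from one coded transmission and bounds their joint
entropy twice. All of them cache a common packet, so the entropy is small unless
$B$ is large. On the other hand, a packet says little about who requests it, and
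the other users in its transmission form a sizable part of its caching set. This
forces the entropy to be large.

\section{Discussions}

The factor $\ln\ln r$ that appears in Theorem~\ref{thm:main} for constant
$\kappa$ comes from files of intermediate popularity. Informally, files of rank
near $\mt/t$ draw about $rt^{\alpha-1}$ requests, so they need a coding gain of
about $t^{\alpha-1}$. A fraction $t/r$ of each of them fits in the cache, so
their delivery may be inefficient by a factor $t$. Their contribution to $\ln B$
is then about $\lambda\min\{t^{\alpha-1},\lambda/\ln t\}$. This is largest when
$t$ is a power of $\lambda$.

Several limits of the results should be kept in mind. They are scaling laws with
large constants, and they do not give practical packet sizes.
Theorem~\ref{thm:lib} leaves a gap in the exponent. We have not determined
$B^*(\kappa)$ for bounded $r$, or for $M<(\kappa\lambda)^\beta$ in
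Theorem~\ref{thm:main}. Finally, although $\Rs$ is the optimum over all schemes,
the lower bounds on $B$ assume uncoded placement, equal packets and delivery by
coloring. We do not know whether general linear or nonlinear codes can be order
optimal with polynomial file size in the setting of Corollary~\ref{cor}.

\appendices

\section{Proofs of Lemmas \ref{lem:coord} and \ref{lem:ball}}\label{app:ach}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:coord}]
The unspoiled vertices use at most $(\nu-1)B$ colors. The expected number of
active users who share a label with another active user is at most
$n(n-1)(k/n)^2/(J\nu)$. Each of them has at most $B$ vertices. With distinct
labels, nothing is spoiled.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:ball}]
Since $L\ge s$, we have $b\le4LG^{2/s}/s$. This gives the bound on
$\log_2B=Lb$.

\emph{Unspoiled vertices.} Hoeffding's inequality gives
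\[
V(L/2-16\Delta\ell)\le e^{-2\ell}2^L\le\gamma2^L .
\]
Hence $L/2-16\Delta\ell\le w_0<L$. As $s\le\Delta\ell$, we get
$w-\Delta\ge L/2-32\Delta\ell>0$. For $w-\Delta\le i<L$, it follows that
\[
\frac{\binom Li}{\binom L{i+1}}=\frac{i+1}{L-i}
\ge\frac{4\Delta-1}{4\Delta+1}\ge1-\frac1{2\Delta}.
\]
Let $w\le h\le w_0$. Since $(1-\frac1{2\Delta})^\Delta\ge\frac12$, each of the
last $\Delta$ terms of $V(h)$ is at least $\frac12\binom L{h+1}$. Thus
$V(h+1)\le(1+2/\Delta)V(h)$. Applying this $s$ times,
\[
\gamma2^L<V(w_0+1)\le e^{2s/\Delta}V(w).
\]
So $\rho\le2e^{2s/\Delta}/\gamma$, and the unspoiled vertices use at most
$\rho B$ colors.

\emph{Spoiled vertices.} Condition on the label and request of an active user
$u$, and fix a vertex $(u,x)$. This fixes $y$. Another user $v$ is active with
probability $k/n$, independently of its label. Because the bits in that label
are uniform, $\pi_v(y)$ is uniform and independent of the positions of $v$. We
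have $\PP(|\pi_v(y)|\le w)\le\gamma$. The probability that $v$ shares at least
$s$ positions with $u$ is at most
\[
\binom Ls b^{-s}\le\Big(\frac{eL}{sb}\Big)^s\le G^{-2}.
\]
By a union bound over $v$, the vertex is spoiled with probability at most
$k\gamma/G^2$. The expected number of spoiled vertices is therefore at most
$k^2\gamma B/G^2\le B/\gamma$. The rate is at most
$\rho+1/\gamma\le3e^{2s/\Delta}/\gamma$.
\end{IEEEproof}

\section{Converse Bounds}

We first reduce to uniform demands on a set of popular files, in the spirit of
\cite{nm17,ji17,zlw18}. A \emph{$K$-matching} is a bijection from a set $\Uc$ of
$K$ users to a set $\Dc\subseteq\{1,\dots,N\}$ of $K$ files.

\begin{lemma}\label{lem:match}
Let $K$ and $N\le m$ be integers with $4\le K\le\frac N4\min\{1,nq_N\}$. There
is a randomized rule that, given the demands, succeeds with probability at least
$1/2$. On success it outputs a $K$-matching in which each user is matched to its
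request. Conditioned on success, the output is uniform over all $K$-matchings.
\hfill$\square$
\end{lemma}

\begin{IEEEproof}
Independently mark each request for a file $f\le N$ with probability $q_N/q_f$.
Let $Y$ be the number of files with a marked request. Then
\[
\EE Y=N\big(1-(1-q_N)^n\big)\ge(1-e^{-1})4K\ge2.5K .
\]
The indicators in $Y$ have nonpositive covariances, because
$(1-2q_N)^n\le(1-q_N)^{2n}$. So $\operatorname{Var}Y\le\EE Y$, and Chebyshev's
inequality gives $\PP(Y<K)\le4/\EE Y\le1/2$.

If $Y\ge K$, choose $K$ of these files uniformly, and choose one marked request
for each uniformly. The law of the marked requests and this selection are both
symmetric under permutations of the users and of $\{1,\dots,N\}$. These
permutations act transitively on $K$-matchings, so the output is uniform.
\end{IEEEproof}

The next lemma is a form of the cut-set bound of \cite{man14}. We include it to
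have a non-asymptotic estimate of $\Rs$.

\begin{lemma}\label{lem:cut}
If $K$ and $N$ are as in Lemma~\ref{lem:match} and $KM\le N/2$, then
$\Rs\ge K/4$. \hfill$\square$
\end{lemma}

\begin{IEEEproof}
Let $Z_\Uc$ denote the caches of the users in $\Uc$. If they request the files
in $\Dc$, Fano's inequality shows that the codeword has length at least
$KF-I(W_\Dc;Z_\Uc)-o(F)$. By independence of the files,
\[
I(W_\Dc;Z_\Uc)\le\sum_{f\in\Dc}I(W_f;Z_\Uc\mid W_1,\dots,W_{f-1}).
\]
For fixed $\Uc$ and uniform $\Dc$, the right side has mean at most
$(K/N)H(Z_\Uc)\le K^2MF/N\le KF/2$. Lemma~\ref{lem:match} now gives
$\Rs\ge\frac12\cdot\frac K2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
We may assume that the placement is deterministic. Put
$K=\lceil64jR\rceil\le65jR$. By \eqref{eq:cond}, Lemma~\ref{lem:match} applies.

\emph{Step 1: a network with $K$ users and $K$ files.}
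For $K$-sets $\Uc$ and $\Dc$, let $\delta$ be the fraction of the $KB$ packets
of $\Dc$ that a user in $\Uc$ caches, averaged over $\Uc$. For a bijection
$\tau:\Uc\to\Dc$, let $\chi_\tau$ be the chromatic number of the conflict graph
of these $K$ requests. Let $R'$ be the mean of $\chi_\tau/B$ over uniform
$\tau$.

For uniform $\Uc$ and $\Dc$ we have $\EE\delta\le M/N$. The matching produced by
Lemma~\ref{lem:match} gives an induced subgraph of the full conflict graph, so
$\EE R'\le2R$. Hence some pair has $\delta N/M+R'/(2R)\le2$. Fix this pair. It
satisfies
\[
\delta\le2M/N,\qquad R'\le4R .
\]

\emph{Step 2: blocks.}
Put $a=8MK/N\le K/6$. Call a packet \emph{light} if at most $a$ users of $\Uc$
cache it. By Markov's inequality, at least $3KB/4$ of the packets of $\Dc$ are
light. Under uniform $\tau$, the requester of a light packet lacks it with
probability at least $5/6$. So the expected number of vertices with light
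packets is at least $5KB/8$.

For each $\tau$, fix an optimal coloring. Within each color, split the vertices
with light packets into \emph{blocks} of size $2j$, discarding fewer than $2j$
of them. The expected number discarded is at most $2j\cdot4RB\le KB/8$. Summed
over all $\tau$, the number $S$ of vertices in blocks therefore satisfies
\[
S\ge K!\,KB/2 .
\]
The $K$ requests are distinct, so the packets in a block are distinct. It
follows that the users in a block are distinct, and that each of them caches the
packets of all the others.

\emph{Step 3: entropy.}
Choose uniformly a triple consisting of a bijection $\tau$, one of its blocks,
and an ordering $(u_1,x_1),\dots,(u_{2j},x_{2j})$ of that block. Write
$u^i=(u_1,\dots,u_i)$.

Exactly $(K-1)!$ bijections assign a given file to a given user. Hence every
value of $(u_i,x_i)$ has probability at most $(K-1)!/S\le2/(K^2B)$. Since
$H(x_i)\le\ln(KB)$, this gives
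\begin{equation}\label{eq:e1}
H(u_i\mid x_i)\ge\ln(K/2).
\end{equation}
The users $u_1,\dots,u_i$ all cache the light packet $x_{i+1}$, so
\begin{equation}\label{eq:e2}
H(u^i\mid x_{i+1})\le i\ln a,\qquad0\le i\le j .
\end{equation}
Given $\tau$, the unordered block and $(u_{i+1},x_{i+1})$, the vector $u^i$ is a
uniform ordered selection from $2j-1$ distinct users. Conditioning cannot
increase entropy, so
\begin{equation}\label{eq:e3}
H(u^i\mid u_{i+1},x_{i+1})\ge i\ln j,\qquad0\le i\le j .
\end{equation}
For $0\le i<j$, the chain rule and \eqref{eq:e1}--\eqref{eq:e3} yield
\begin{align*}
H(u_{i+1}\mid u^i)&\ge H(u_{i+1}\mid u^i,x_{i+1})\\
&=H(u_{i+1}\mid x_{i+1})+H(u^i\mid u_{i+1},x_{i+1})\\
&\quad-H(u^i\mid x_{i+1})\\
&\ge\ln(K/2)-i\ln(a/j).
\end{align*}
Summing over $i$ gives
\[
H(u^j)\ge j\ln\frac K2-\binom j2\ln\frac aj .
\]
In the other direction, \eqref{eq:e2} gives
\[
H(u^j)\le H(x_{j+1})+H(u^j\mid x_{j+1})\le\ln(KB)+j\ln a .
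\]
Combining the two,
\[
\ln(KB)\ge j\ln\frac K{2a}-\binom j2\ln\frac aj .
\]
Finally, $K/(2a)=N/(16M)$, $a/j\le520MR/N$ and $K\le65jR$. This proves
\eqref{eq:conv}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:lib}}

Take $\kappa_0=10^4$ and $c=1/2080$. Then $\lambda\ge2080\ln\kappa$ and, since
$q_m\le1/m$, we have $G\ge g\ge2080\kappa$. Lemma~\ref{lem:coord} with
$\nu=\lceil r\rceil$, $J=n$ and distinct labels gives $\Rs\le r$.
Lemma~\ref{lem:cut} with $N=m$ and $K=\lfloor r/4\rfloor$ gives $\Rs\ge r/32$.

\emph{Upper bounds.} Treat the library as one group. First use distinct
coordinate labels, with $\nu=\lfloor\kappa r/32\rfloor\ge r$ and
$J=\lceil n/\nu\rceil$. The rate is at most $\nu\le\kappa\Rs$. Since $n=Gr$, we
have $J\le65G/\kappa$, and so $\ln B=J\ln\nu\le130\lambda G/\kappa$.

Next use the ball placement with $\gamma=1/r$, $s=\lceil\ln G\rceil$ and
$\Delta=\lceil4s/\ln\kappa\rceil$. Here $k=n=G/\gamma$. By Lemma~\ref{lem:ball},
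the rate is at most $3\sqrt\kappa\,r\le\kappa r/32$. Moreover $G^{2/s}\le e^2$,
$\Delta=O(\ln G/\ln\kappa)$ and $\ell=O(\lambda)$, with absolute constants. Thus
$\ln B=O(\lambda^2(\ln G)^3/(\ln\kappa)^4)$.

\emph{Lower bound.} Apply Theorem~\ref{thm:conv} with $N=m$, $R=\kappa r$ and
\[
j=\Big\lfloor\frac1{260}\min\Big\{\frac g\kappa,
 \frac\lambda{\ln\kappa}\Big\}\Big\rfloor\ge8 .
\]
Condition \eqref{eq:cond} reads $260j\kappa r\le gr$, which holds. We have
$\ln(r/16)\ge3\lambda/4$ and $\ln(65jR)\le2\lambda$. Also
$\binom j2\ln(520\kappa)\le j^2\ln\kappa\le j\lambda/4$. Therefore
\[
\ln B\ge j\lambda/2-2\lambda\ge j\lambda/4 .
\]
The floor in $j$ loses at most a factor $2$, and the claim follows.
\hfill$\blacksquare$

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

Throughout, $r$ is large in terms of $\alpha$, and $D=\ln(\kappa\lambda)\ge1$.
We use $f^{-\alpha}/\beta\le q_f\le f^{-\alpha}$ and $n\mt^{1-\alpha}=r$.

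\subsection{The scheme}

Put $A=1200+\beta$. For each $1\le\kappa\le r$ we construct a scheme with
\begin{equation}\label{eq:scheme}
\text{rate}\le A\kappa^{1/4}r,\qquad\ln B=O(\lambda^2/D).
\end{equation}

Let $T$ be the least power of two with $T\ge2r$. Files $f\le\mt/T$ are cached
entirely, which uses memory at most $M/2$. Files $f>\mt$ are not cached and are
sent uncoded, at rate at most
\[
n\sum_{f>\mt}f^{-\alpha}\le\frac1M+\frac r{\alpha-1}\le\beta r .
\]
For $t=1,2,4,\dots,T/2$, group $t$ consists of the files with
$\mt/(2t)<f\le\mt/t$. We cache at most a fraction $\gamma_t=\sqrt t/(8r)<1/2$ of
each of them. The groups use memory at most
\[
\sum_t\frac\mt t\gamma_t=\frac M8\sum_tt^{-1/2}<\frac M2 .
\]
The expected number of active users in group $t$ satisfies
\[
k_t\le n\frac\mt t\Big(\frac{2t}\mt\Big)^\alpha=2^\alpha rt^{\alpha-1}
\le\frac{G_t}{\gamma_t},\qquad G_t=(2t)^\alpha .
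\]
Let $B_t$ denote the number of packets used for group $t$.

\emph{Case 1: $\kappa t\le\lambda^{1/(4\alpha)}$.} Use the coordinate placement
with $J=\lceil G_t^2\rceil$, taking for $\nu$ the power of two in
$[1/\gamma_t,2/\gamma_t)$. Then $k_t^2/(J\nu)\le\nu$, so the rate is at most
$2\nu\le32r/\sqrt t$. Also
\[
\ln B_t\le(4^\alpha\sqrt\lambda+1)\ln(16r)=O(\lambda^{3/2}).
\]
This is $O(\lambda^2/D)$, because $D\le2\ln\lambda$ in this case.

\emph{Case 2: $\kappa t>\lambda^{1/(4\alpha)}$.} Use the ball placement with
$\gamma=\gamma_t$, $G=G_t$, $\Delta=1$ and
$s=\lceil\frac18\ln(\kappa t)\rceil$. The rate is at most
\[
3e^2(\kappa t)^{1/4}/\gamma_t=24e^2\kappa^{1/4}rt^{-1/4}.
\]
Here $G_t^{2/s}\le e^{18\alpha}$ and $\ell=O(\lambda)$. Moreover
\[
D\le(1+4\alpha)\ln(\kappa t)\le8(1+4\alpha)s .
\]
Lemma~\ref{lem:ball} gives $\ln B_t=O(\lambda^2/s)=O(\lambda^2/D)$.

Every $B_t$ is a power of two. By subdividing packets, all groups can use
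$B=\max_tB_t$ with no increase in memory or rate. The total rate is at most
\[
\beta r+\frac{24e^2}{1-2^{-1/4}}\,\kappa^{1/4}r\le A\kappa^{1/4}r .
\]
This proves \eqref{eq:scheme}. All labels are drawn independently across users.

\subsection{The optimal rate and part (a)}

Taking $\kappa=1$ in \eqref{eq:scheme} gives $\Rs\le Ar$. Now let
$N=\lfloor\mt\rfloor$, so that $\mt/2\le N\le m$ and
$\min\{1,nq_N\}\ge1/(\beta M)$. Lemma~\ref{lem:cut} applies with
$K=\lfloor r/(8\beta)\rfloor$ and gives $\Rs\ge r/(64\beta)$. Hence the rate in
\eqref{eq:scheme} is at most $\kappa\Rs$ whenever
$\kappa\ge\kappa_0=(64\beta A)^{4/3}$.

\subsection{Part (b)}

A scheme with gap $\kappa$ has rate at most $R=\kappa Ar$. Define
\[
C_1=\ln(1040A)+\beta,\quad
c_1=\min\Big\{\frac1{520\beta A},\frac1{2C_1}\Big\},
\]
and set
\[
j=\Big\lfloor\frac{c_1\lambda}D\Big\rfloor,\quad
t=(520\beta A\kappa j)^{\frac1{\alpha-1}},\quad
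N=\Big\lfloor\frac\mt t\Big\rfloor .
\]
Then $t^{\alpha-1}\le\kappa\lambda$. Consequently $\ln t\le D/(\alpha-1)$ and
$t^\alpha\le(\kappa\lambda)^\beta\le M$.

Choose $c\le\frac1{16}\min\{c_1,\alpha-1\}$. For $\kappa\le r^c$ and large $r$
we have $D\le2c\lambda$. Therefore $j\ge8$ and $1\le t\le r^{1/8}$, and we may
assume $96t\le r^{1/4}$. In particular,
\[
48M\le\mt/(2t)\le N\le m .
\]
Since $t^\alpha\le M$, we have $\min\{1,nq_N\}\ge t^\alpha/(\beta M)$. Hence
\[
N\min\{1,nq_N\}\ge\frac{rt^{\alpha-1}}{2\beta}=260jR,
\]
and Theorem~\ref{thm:conv} applies. The logarithms in \eqref{eq:conv} satisfy
\begin{align*}
\ln\frac N{16M}&\ge\ln\frac r{32t}\ge\frac{3\lambda}4,\\
\ln\frac{520MR}N&\le\ln(1040A\kappa t)\le C_1D,\\
\ln(65jR)&\le2\lambda .
\end{align*}
By the choice of $c_1$, we have $\binom j2C_1D\le j\lambda/4$. It follows that
\[
\ln B\ge\frac{j\lambda}2-2\lambda\ge\frac{j\lambda}4\ge\frac{c_1\lambda^2}{8D}.
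\]
This completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor}}

Here $r=n^\xi$ with $\xi=(1-\theta(\alpha-1))/\alpha>0$. For fixed
$\kappa\ge\kappa_0$, both parts of Theorem~\ref{thm:main} apply once $n$ is
large, which gives the first claim.

They also apply to $\kappa=n^\eta$ for any fixed
$0<\eta<\min\{c\xi,\theta/\beta\}$. In that case
\[
\lambda^2/D=(1+o(1))(\xi^2/\eta)\ln n .
\]
Let $d$ be large. For $\eta=c\xi^2/(2d)$ we get $B^*(n^\eta)>n^d$, and for
$\eta=2C\xi^2/d$ we get $B^*(n^\eta)\le n^d$, once $n$ is large. This gives the
second claim. \hfill$\blacksquare$

\end{document}
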